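\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{framed}
\usepackage[breaklinks]{hyperref}

\newtheorem{mydef}{Def.}
\newtheorem{myex}{Example}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{myremark}{Remark}
\newenvironment{myproof}{\par\medskip\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\Vars}{\mathit{Vars}}

\begin{document}

\begin{frontmatter}

\title{A note on the hardness of finding complete substructures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the main theorem of Gon\c{c}alves and Porto on causal ordering: it is NP-Complete to decide whether a self-contained system of equations has a self-contained subsystem of a given size. The proof is a single reduction from Clique. It uses no lemma and no matching theory, and it is verified by counting variables. We also show that the theorem does not make Simon's causal ordering algorithm intractable, since the minimal subsystems which that algorithm needs can be listed in polynomial time.
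\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
\noindent
Simon's method of causal ordering reads the causal dependencies of a mathematical model off its self-contained subsystems, that is, the sets of equations that involve exactly as many variables as equations \cite{simon1953}. For instance, in the system $f_1(x_1,x_2)$, $f_2(x_1,x_2)$, $f_3(x_1,x_2,x_3)$, the first two equations settle $x_1$ and $x_2$ by themselves, and the third then settles $x_3$. This system has self-contained subsystems of sizes $2$ and $3$, but none of size $1$.

Gon\c{c}alves and Porto call the question of whether a given size occurs the Complete Substructure Decision Problem (CSDP). Their main theorem is that CSDP is NP-Complete \cite[Theorem~1]{goncalves2016}.

In this note we recall the problem (\S\ref{sec:problem}) and prove the theorem directly from the definitions (\S\ref{sec:hard}). We then explain (\S\ref{sec:minimal}) why the corollary drawn from it in \cite{goncalves2016}, that Simon's algorithm must solve an NP-Hard problem, cannot hold unless P${}={}$NP.

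\subsection{Informal Preliminaries}\label{subsec:preliminaries}
\noindent
Size $1$ is missing from the system above because $x_1$ and $x_2$ always appear together, as a block. We use such gaps to encode a graph. Each vertex becomes a large block of variables. Each edge becomes one variable, which appears only together with the blocks of its two ends. The number of variables in any set of equations then tells how many vertices and how many edges are involved. We ask for the number that stands for $k$ vertices and $\binom{k}{2}$ edges.

\subsection{Related Work}\label{subsec:related-work}

\textbf{CSDP}. The argument in \cite{goncalves2016} starts from a biclique problem and passes to the bipartite complement, through an auxiliary graph property and a lemma on three conditions. It restricts the biclique problem to instances whose complement is a complete structure of size $m$, and to bicliques of the form $K_{\ell,\,m-\ell}$. It asserts that this loses no generality, but gives no reduction to the restricted instances \cite[Appendix~C]{goncalves2016}. These are the instances of CSDP in complemented form, so their hardness still needs proof.

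\textbf{Equivalent problems}. By way of a perfect matching, complete substructures correspond to vertex sets of a digraph that no arc leaves (see \S\ref{sec:minimal}). Hardness results for such sets under a size constraint are due to Feige and Yahalom \cite{feige2003}, Marx \cite{marx2005}, and Borradaile, Heeringa and Wilfong \cite{borradaile2012}.

Complete substructures also correspond to minimum vertex covers, or maximum independent sets, of a bipartite graph. Chen and Kanj reduce Clique to finding such a cover with size constraints on each side \cite[Theorem~3.1]{chen2003}. Laurent, Polak and Vargas adapt that reduction to balanced maximum independent sets, turning each edge of the input graph into a block \cite[\S2]{laurent2023}. Their bipartite graphs have perfect matchings, so their argument yields a valid proof that CSDP is NP-Hard. These two works are the closest to ours.

\textbf{This note}. The idea of making each edge require its two ends, with different weights for vertices and edges, is not ours. It is used in \cite{chen2003,laurent2023}, and goes back at least to the partially ordered knapsack problem \cite{johnson1983}. What we simplify is the proof. The route through \cite{laurent2023}, even without the padding that serves only the balanced case, has three steps: translating complete substructures into independent sets, determining the form of all maximal independent sets \cite[Lemma~2.6]{laurent2023}, and counting. We keep only the counting. The variable set of each of our equations has the required form by definition, and that form survives unions. So it holds for \emph{every} set of equations, and there is no need to find out which sets are complete.

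\section{The Complete Substructure Decision Problem}\label{sec:problem}
\noindent
We write $\Vars(f)$ for the set of variables of an equation $f$, and $\Vars(F)=\bigcup_{f\in F}\Vars(f)$ for a set $F$ of equations. Different equations may have the same variables.

\begin{mydef}\label{def:structure}
A finite set $\mathcal E$ of equations, with $\mathcal V=\Vars(\mathcal E)$, forms a \textbf{structure} $\mathcal S(\mathcal E,\mathcal V)$ if $|\Vars(F)|\geq|F|$ for every $F\subseteq\mathcal E$. The structure is \textbf{complete} if $|\mathcal V|=|\mathcal E|$, and this number is then its \textbf{size}.
\end{mydef}

Every subset of $\mathcal E$ inherits these inequalities. A \emph{complete substructure} is therefore just a nonempty set $F\subseteq\mathcal E$ with $|\Vars(F)|=|F|$.

As in \cite{goncalves2016}, a structure is presented by saying which variables appear in which equations. The definition there has a second clause, on the unique solvability of the underlying equations. That clause is not used in the hardness argument of \cite{goncalves2016}; we account for it in \ref{app:solvability}.

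\begin{framed}
\noindent
(CSDP). The input is a complete structure $\mathcal S(\mathcal E,\mathcal V)$ of size $m$ and an integer $\ell$ with $1\leq\ell<m$. Is there a set $F\subseteq\mathcal E$ with $|F|=|\Vars(F)|=\ell$?
\end{framed}

\section{Hardness of CSDP}\label{sec:hard}
\noindent
The only result needed for hardness is Karp's theorem that the following problem is NP-Complete \cite{karp1972}.

\begin{framed}
\noindent
(Clique). The input is a simple graph $G=(V,E)$ and a positive integer $k$. Does $G$ have $k$ pairwise adjacent vertices?
\end{framed}

\begin{mythm}\label{thm:main}
The problem CSDP is NP-Complete under polynomial-time many-one reductions.
\end{mythm}

\begin{myproof}
The set $F$ is a certificate, so CSDP is in NP.\footnote{If validity of the input is to be checked rather than assumed, this also takes polynomial time, by the two classical facts stated in \S\ref{sec:minimal}.} Let $(G,k)$ be an instance of Clique. We may assume $2\leq k<|V|$, as the other cases can be decided at once.

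\textbf{Construction}. Take a block $X_v$ of $k^2$ new variables for each vertex $v$, and one new variable $y_{uv}$ for each edge $uv$. For each variable $z$ take one equation $f_z$, with
\[
\Vars(f_z)=
\begin{cases}
X_v & \text{if } z\in X_v,\\
X_u\cup X_v\cup\{y_{uv}\} & \text{if } z=y_{uv}.
\end{cases}
\]
Since $z$ appears in $f_z$, this is a complete structure. It has size $m=k^2|V|+|E|$ and is built in polynomial time. Put $\ell=k^3+\binom{k}{2}$, so that $\ell<(k+1)k^2\leq m$.

\textbf{From a clique to a substructure}. The vertices and edges of a $k$-clique give a set $Z$ of $\ell$ variables. The $\ell$ equations $f_z$ with $z\in Z$ involve exactly the variables in $Z$.

\textbf{From a substructure to a clique}. Let $F$ be any set of equations with $|\Vars(F)|=\ell$. Blocks appear only whole, and $y_{uv}$ appears only together with $X_u$ and $X_v$. So $\Vars(F)$ consists of the blocks of some $a$ vertices and the variables of some $b$ edges among those vertices, where
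\[
a\,k^2+b \;=\; k^3+\binom{k}{2} \;<\; (k+1)\,k^2 .
\]
Hence $a\leq k$, and therefore $b\geq\binom{k}{2}$. At most $k$ vertices can span that many edges only if they form a $k$-clique.
\end{myproof}

\begin{myex}\label{ex:triangle}
Let $k=3$, so that blocks have $9$ variables and $\ell=30$. If $G$ is the path with edges $12$, $23$, $34$, then a nonempty set of equations involves $9$, $18$--$19$, $27$--$29$ or $36$--$39$ variables, and $30$ is skipped. If we add the edge $13$, then the triangle $\{1,2,3\}$ gives a complete substructure of size $27+3=30$. $\Box$
\end{myex}

\section{Minimal Substructures and Simon's Algorithm}\label{sec:minimal}
\noindent
A complete substructure is \emph{minimal} if it properly contains no other. Simon's algorithm finds all minimal substructures, removes their equations and variables, and repeats on what is left. Corollary~1 of \cite{goncalves2016} infers from Theorem~\ref{thm:main} that this involves an NP-Hard problem, namely listing the complete substructures of least size (MSP). However, knowing the least size does not tell us which larger sizes occur. In our reduction the minimal substructures are the sets $\{f_z : z\in X_v\}$, whatever the edges of $G$ are.

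In fact MSP is easy, by a standard argument from the Dulmage--Mendelsohn decomposition \cite{dulmage1958,pothen1990}; see also \cite[Theorem~6]{blom2021}. It rests on two classical facts:
\begin{itemize}
\item A set $\mathcal E$ of equations forms a complete structure if and only if there is a bijection $\varphi\colon\mathcal E\to\Vars(\mathcal E)$ with $\varphi(f)\in\Vars(f)$ for all $f$ (Hall \cite{hall1935}).
\item In polynomial time one can find such a bijection or determine that there is none (Hopcroft and Karp \cite{hopcroft1973}).
\end{itemize}

\begin{myprop}\label{prop:minimal}
The minimal substructures of a complete structure, and in particular its complete substructures of least size, can be listed in polynomial time.
\end{myprop}

\begin{myproof}
Find $\varphi$ as above, and form the digraph on $\mathcal E$ with an arc $f\to g$ whenever $\varphi(g)\in\Vars(f)$. Every $F\subseteq\mathcal E$ satisfies $\varphi(F)\subseteq\Vars(F)$. So a nonempty $F$ is complete if and only if $\Vars(F)=\varphi(F)$, that is, if and only if no arc leaves $F$.

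Let $R(f)$ be the set of equations reachable from $f$, including $f$. Then $R(f)$ is complete, and it lies inside every complete set that contains $f$. The minimal substructures are thus the inclusion-minimal sets among the $|\mathcal E|$ sets $R(f)$, each of which is found by one graph search.
\end{myproof}

\begin{myremark}
After the minimal substructures are removed, $\varphi$ still matches the remaining equations to the remaining variables. Proposition~\ref{prop:minimal} therefore applies in each of the at most $|\mathcal E|$ rounds of Simon's algorithm. $\Box$
\end{myremark}

\section{Conclusions}
\noindent
We have given a direct proof of the hardness theorem of \cite{goncalves2016} and clarified what it says about causal ordering. In summary:
\begin{itemize}
\item By Theorem~\ref{thm:main}, deciding whether a complete substructure of a \emph{prescribed} size exists is NP-Complete. One construction and one count of variables prove it.
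\item By Proposition~\ref{prop:minimal}, the \emph{minimal} substructures can be found in polynomial time. These are all that Simon's algorithm requires.
\end{itemize}

\appendix

\section{The Solvability Clause}\label{app:solvability}
\noindent
Clause (b) of \cite[Def.~1]{goncalves2016} asks that $p$ equations in $r$ variables determine $p$ of the variables uniquely once the other $r-p$ are given arbitrary values. We read it as a non-degeneracy assumption, in which the $p$ variables solved for are matched one-to-one to equations that contain them. We check that our instances meet it, and that some restriction on the choice of variables must be intended.

\textbf{Realizing the instances}. Let each equation $f$ be $\sum_{x\in\Vars(f)}c_{f,x}\,x=1$, with algebraically independent real coefficients. Suppose a set $Y$ of variables is matched one-to-one to a set $F$ of equations as above. The determinant of the $F\times Y$ coefficient matrix is an integer polynomial in the $c_{f,x}$, and the monomial given by the matching cannot cancel. So the determinant is nonzero, and $F$ determines $Y$ uniquely for all values of the other variables.

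If the equations are to be written out as part of the input, take $f_z$ to be
\[
m\,z-\sum_{x\in\Vars(f_z)\setminus\{z\}}x\;=\;1 .
\]
Every principal submatrix of this system is strictly diagonally dominant, hence nonsingular. So every set $F$ of equations determines the variables $\{z : f_z\in F\}$ uniquely for all values of the others. In particular, the equations are independent and every complete substructure has a unique solution.

\textbf{The unrestricted reading}. Suppose the clause were imposed for all choices of $r-p$ variables. Let $F$ be a complete substructure and $f\notin F$. By the clause, $F$ fixes the values of its variables. If $F\cup\{f\}$ had more variables than equations, we could put a variable of $F$ among the freely chosen ones and give it a different value, leaving no solution. So $F\cup\{f\}$ would always be complete.

This already fails in \cite[Example~1]{goncalves2016}, for $F=\{f_1(x_1)\}$ and $f=f_6(x_4,x_6)$. It would also make the sizes of the complete substructures an interval ending at $m$, so that Proposition~\ref{prop:minimal} would decide CSDP in polynomial time. The unrestricted reading is thus not the one under which the theorem is stated.

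\end{document}
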